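\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Nearly tight query bounds for the loss function of deep learning-based PDE solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deep BSDE method solves a nonlinear partial differential equation by training a neural network for each of $N$ time steps. Mouton, Reiter, Chen and Rebentrost estimate its loss to error $\epsilon$ with $\tilde O(N/\epsilon)$ quantum queries, against $O(N/\epsilon^2)$ classically. We determine how far both bounds can be improved, up to factors polylogarithmic in $N/\epsilon$. We count queries to the networks, the nonlinearity and the terminal condition, which are bounded but need no regularity in space or time. The forward process is known, and the time index may be queried in superposition. If the nonlinearity has H\"older smoothness $s\in[1,2]$ in the solution value, the quantum query complexity is $\tilde\Theta(\min\{N^{1-s/2}/\epsilon,\epsilon^{-2/s}\})$. The classical query complexity is $\tilde\Theta(N/\epsilon^2)$ once $\epsilon\le c/\log^3(2N)$. For $s=2$, the query speedup is thus quartic at $N=\epsilon^{-2}$ and exponential at polylogarithmic accuracy. The main tool implements the It\^o isometry with two queries. It lets a quantum computer sample a whole stochastic integral to precision $\delta$, jointly with its driving noise, using $\tilde O(\delta^{-2})$ queries. Our hard instances do not have uniformly bounded Lipschitz constants in space and time, and we make no claim about gate counts.
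\end{abstract}

\maketitle

\section{Introduction}

Nonlinear parabolic partial differential equations (PDEs) in many variables arise in pricing, optimal control and reaction-diffusion models, where grid methods are too expensive. The method of Han, Jentzen and E \cite{HJE} avoids grids by passing to a backward stochastic differential equation (BSDE). Neural networks (NNs) represent the spatial gradient at each of $N$ time steps. They are trained to minimise a mean-squared mismatch at the final time, and one sample of this loss calls all $N$ networks.

Quantum-accelerated Monte Carlo (QAMC) \cite{Mon} needs quadratically fewer samples than classical averaging. Mouton, Reiter, Chen and Rebentrost \cite{MRCR} used it to reduce the number of NN queries from $O(N/\epsilon^2)$ to $\tilde O(N/\epsilon)$, at bounded variance. For Lipschitz coefficients they also studied multi-level Monte Carlo (MLMC) estimation of the mean terminal value. There they found the same count, $\tilde O(\epsilon^{-2})$, with and without a quantum computer. They suggested that a higher-order scheme, possibly with a second network at each step, might restore a speedup.

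In this work, we keep the Euler scheme and ask how many queries are necessary. Table~\ref{tab:main} gives the answer. The classical bound of \cite{MRCR} is essentially optimal, whereas the quantum bound always improves by about $\sqrt N$ or more. If the nonlinearity has a Lipschitz derivative in the solution value, the factor $N$ becomes polylogarithmic. At the choice $N=\epsilon^{-2}$ of \cite{MRCR}, this gives $\tilde O(1/\epsilon)$ NN queries, which also improves on their multi-level count.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l|l}
Algorithm & Dependence of $f$ on $u$ & Bound of \cite{MRCR} & Query complexity\\ \hline
Classical & smoothness $s\in[1,2]$ & $O(N/\epsilon^2)$ & $\tilde\Theta(N/\epsilon^2)$ (Result~\ref{res:clb})\\
Quantum & smoothness $s\in[1,2]$ & $\tilde O(N/\epsilon)$ & $\tilde\Theta(\min\{N^{1-s/2}/\epsilon,\epsilon^{-2/s}\})$ (Results~\ref{res:ub}, \ref{res:qlb})\\
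Quantum & none & $\tilde O(N/\epsilon)$ & $\Theta(1/\epsilon)$ (Results~\ref{res:hjb}, \ref{res:qlb})
\end{tabular}
\caption{Worst-case number of queries for the loss, and for the mean terminal value, under Assumptions~\ref{ass:fwd} and \ref{ass:data}. The classical lower bound requires $\epsilon\le c/\log^3(2N)$.}
\label{tab:main}
\end{table}

The saving comes from the orthogonality of martingale increments. When a random variable is encoded in amplitudes, increments from different time steps lie in known orthogonal subspaces. We can therefore query all time steps in superposition and then erase the time index, without the loss of amplitude that usually accompanies a sum.

Three features of the model matter. First, the time index is a quantum input of the NN oracle. This holds when one network takes time as an input, or when the weights are stored in quantum random access memory. The algorithm of \cite{MRCR} does not need such access. Second, operations on the forward process and the noise are not counted, so we do not obtain a running time sublinear in $N$. Third, we assume no regularity in space or time. The upper bounds therefore apply to rough networks, but the lower bounds need not hold for subclasses with fixed Lipschitz constants. This is why the first row of the table is consistent with MLMC.

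In Section~\ref{sec:ito} we turn stochastic integrals into quantum circuits. Section~\ref{sec:ub} applies them to the loss function, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:disc} discusses the results. The appendices contain the computational model and the known quantum methods that we use.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|V\|_p=(\E|V|^p)^{1/p}$, $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The error $\epsilon$ is additive and smaller than an absolute constant. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $\log(N/\epsilon)$. They never hide a dependence on the spatial dimension $d$.

\subsection{The Deep Learning Scheme and its Loss Function}

Consider the equation
\begin{equation}
\partial_tu+\tfrac12\mathrm{Tr}(\sigma\sigma^\top\mathrm{Hess}_xu)+\mu\cdot\nabla u+f(t,x,u,\sigma^\top\nabla u)=0,\qquad u(1,x)=g(x),
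\end{equation}
on $[0,1]\times\R^d$. Let $h=1/N$ and $t_n=nh$. The networks $z_n:\R^d\to\R^d$ stand in for $\sigma^\top\nabla u(t_{n-1},\cdot)$. Starting from $X_0$ and $Y_0=u_0$, the scheme of \cite{HJE} computes
\begin{align}
X_n&=X_{n-1}+h\,\mu(t_{n-1},X_{n-1})+\sqrt h\,\sigma(t_{n-1},X_{n-1})w_n,\\
Y_n&=Y_{n-1}-hf_n(Y_{n-1})+\xi_n,
\end{align}
where $w_n$ is the normalised noise increment and
\begin{equation}
Z_n=z_n(X_{n-1}),\qquad \xi_n=\sqrt h\,Z_n\cdot w_n,\qquad f_n(y)=f(t_{n-1},X_{n-1},y,Z_n).
\end{equation}
The stochastic integral is $M_n=\xi_1+\dots+\xi_n$, with $M_0=0$. The two quantities of interest are the loss
\begin{equation}
\cL=\E\,|g(X_N)-Y_N|^2
\end{equation}
and the mean terminal value $\E Y_N$. As in \cite{MRCR}, the noise is discretised, and we take expectations under the discretised law.

\begin{assumption}\label{ass:fwd}
The variables $X_0,w_1,\dots,w_N$ are independent and finitely supported. The coordinates of the $w_n$ are independent copies of a symmetric variable $w$ with $\E w^2=1$ and $\E e^{w^2/4}\le2$. These laws and the functions $\mu,\sigma$ are known to the algorithm.
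\end{assumption}

This covers arbitrarily fine discretisations of the Gaussian. All our bounds hold for each admissible law of $w$, with constants that do not depend on it.

\begin{assumption}\label{ass:data}
Let $s\in[1,2]$. The quantities $|z_n|$, $|f|$, $|g|$ and $|u_0|$ are at most $1$, and $f$ is $1$-Lipschitz in $u$. If $s>1$, then $f$ is differentiable in $u$ and
\[
|\partial_uf(t,x,y,z)-\partial_uf(t,x,y',z)|\le|y-y'|^{s-1}.
\]
\end{assumption}

The bound $1$ is a normalisation, and other fixed bounds affect only the constants. In the Hamilton--Jacobi--Bellman (HJB) equation simulated in \cite{MRCR}, $f$ does not depend on $u$. The Allen--Cahn equation has $s=2$ after a smooth truncation of its nonlinearity.

A query evaluates $(n,x)\mapsto z_n(x)$, $f$ or $g$; see Appendix~\ref{app:model}. Complexities are worst cases over $d$, the forward process and the data, at success probability $2/3$. Taking medians raises this to $0.99$ at constant overhead. Since
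\begin{equation}\label{eq:polar}
4\,\E Y_N=\cL|_{g\equiv-1}-\cL|_{g\equiv1},
\end{equation}
it suffices to prove upper bounds for $\cL$ and lower bounds for $\E Y_N$.

\subsection{Related Work: Quantum Algorithms for Stochastic Differential Equations}

An et al.\ \cite{An} accelerated the MLMC method of Giles \cite{Giles}. For Lipschitz payoffs, their cost is $\tilde O(1/\epsilon)$ with a scheme of strong order one, and $\tilde O(\epsilon^{-2})$ with the Euler scheme. Herman et al.\ \cite{Herman} implemented an order-one scheme for certain correlated processes by sampling L\'evy areas. They also raised the alternative of speeding up the path simulation itself, and noted that its iterative nature seems to prevent this. Li et al.\ \cite{Li} applied quantum MLMC to backward doubly stochastic equations. These methods run a classical scheme coherently and rely on the regularity of its coefficients.

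Prakash et al.\ \cite{Prakash} reduced the dependence on the number of monitoring dates for Asian options on geometric Brownian motion, using an explicit series for the process. The algorithms of \cite{Miyamoto,Bravyi} address the state dimension of structured equations, and \cite{SuTseng} studies variational circuits in a BSDE solver. To our knowledge, the bound of \cite{MRCR} was the best available for the loss with unrelated networks at different steps, and no lower bound growing with $N$ had been published.

We borrow several ideas. The view of stochastic integrals as operators on a tensor product of noise registers comes from quantum stochastic calculus \cite{HP}. For binary noise and integrands that do not depend on the path, the states of Section~\ref{sec:phase} can be prepared by van Dam's oracle interrogation \cite{vD}. Our construction for adapted integrands follows the pattern of short time segments, truncated series and oblivious amplitude amplification \cite{BCCKS}. Its closest relative is the Lindblad simulation of Cleve and Wang \cite{CW}, which also handles amplitudes of order $\sqrt h$. There the record of the jump times may be discarded, whereas we must erase it coherently. We read out phases as in Jordan's algorithm \cite{Jordan}, and assemble partial sums by the binary tree method from differential privacy \cite{DNPR,CSS}. The antithetic multi-level estimator is in the spirit of Giles and Szpruch \cite{GS}.

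\section{Stochastic Integrals as Quantum Circuits}\label{sec:ito}

In this section we construct the quantum subroutines. Write $\omega=(X_0,w_1,\dots,w_N)$, and let $p$ be its law. We identify a complex random variable $F$ with the vector $\sum_\omega\sqrt{p(\omega)}F(\omega)|\omega\rangle$, whose norm is $\|F\|_2$. Let $\cH_n$ be the space of functions of $(X_0,w_1,\dots,w_n)$. The orthogonal projection onto $\cH_n$ is the conditional expectation $\E_n$.

An operator $T$ has a \emph{$(\lambda,q)$-encoding} if $T/\lambda$ is a block of a circuit making $q$ queries. We call $\lambda$ the normalisation. The rules for combining encodings are listed in Appendix~\ref{app:model}.

\subsection{The It\^o Isometry}

Let $b_n=\chi_n(Z_n,w_n)$, where the functions $\chi_n$ are known and satisfy
\begin{equation}\label{eq:chi}
\E\chi_n(z,w_n)=0,\qquad \E|\chi_n(z,w_n)|^2\le\lambda^2\qquad(|z|\le1).
\end{equation}
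We want to apply the stochastic integral
\begin{equation}
\mathcal I:\bigoplus_n\cH_{n-1}\to\cH_N,\qquad (U_n)_n\mapsto\sum_nU_nb_n,
\end{equation}
where $n$ ranges over any subset of $[N]$.

The domain has basis states $|n,X_0,w_1,\dots,w_{n-1}\rangle$. On such a state, compute $X_{n-1}$ and query $Z_n$. Controlled on $n$ and $Z_n$, prepare the vector $\chi_n(Z_n,\cdot)/\lambda$ in the register of $w_n$. Its norm is at most one, and we put the missing amplitude in a flagged branch outside the encoded block. A second query erases $Z_n$, and we then erase $X_{n-1}$. This implements $(U_n)_n\mapsto(U_nb_n/\lambda)_n$.

Next apply the known map
\begin{equation}
(F_n)_n\mapsto\sum_n(\E_n-\E_{n-1})F_n .
\end{equation}
It has norm at most one, because the projections $\E_n-\E_{n-1}$ have mutually orthogonal ranges. By \eqref{eq:chi}, $\E_n-\E_{n-1}$ fixes $U_nb_n$. We have shown the following.

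\begin{lemma}[Quantum It\^o Isometry]\label{lem:ito}
Under \eqref{eq:chi}, the operator $\mathcal I$ has a $(\lambda,2)$-encoding.
\end{lemma}

This already handles the case where $f$ does not depend on $u$. Then
\begin{equation}
g(X_N)-Y_N=(g(X_N)-u_0)+h\sum_nf_n-M_N .
\end{equation}
The first term, viewed as a vector, has a $(2,O(1))$-encoding. For the other two, start from $(1,\dots,1)$, which has norm $\sqrt N$. Multiplying its $n$th component by $f_n$ and applying the map $(F_n)_n\mapsto h\sum_nF_n$, of norm at most $\sqrt h$, encodes the second term with normalisation $1$. Lemma~\ref{lem:ito} with $b_n=\xi_n$ and $\lambda=\sqrt h$ does the same for $M_N$. Hence a circuit with $O(1)$ queries has success probability exactly $\cL/16$, and Lemma~\ref{lem:mean}(a) applies.

\begin{result}[Nonlinearities Independent of the Solution Value]\label{res:hjb}
Suppose that Assumptions~\ref{ass:fwd} and \ref{ass:data} hold and that $f$ does not depend on $u$. Then $\cL$ and $\E Y_N$ can be estimated to error $\epsilon$ with $O(1/\epsilon)$ quantum queries, for all $N$ and $d$.
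\end{result}

\subsection{Encoding the Integral in a Phase}\label{sec:phase}

When $f$ depends on $u$, we need numerical values of $M_n$. As a first step we prepare the unit vector
\begin{equation}\label{eq:phase}
\exp\Big(i\sum_{n=1}^N\alpha_n\xi_n\Big)\in\cH_N
\end{equation}
for given real numbers with $|\alpha_n|\le\alpha$, where $\alpha\ge1$.

\textbf{Setting} $-$ If $N\le16\alpha^2$, we apply the phases one at a time with $2N$ queries. Otherwise we divide $[N]$ into $O(\alpha^2)$ intervals of at most $N/(16\alpha^2)$ steps. Fix one interval $\{r+1,\dots,r+B\}$. We have to implement the isometry
\begin{equation}
V:\cH_r\to\cH_{r+B},\qquad VF=F\prod_{n=r+1}^{r+B}e^{i\alpha_n\xi_n}.
\end{equation}
Write $e^{i\alpha_n\xi_n}=1+a_n+b_n$, where $a_n=\E_{n-1}e^{i\alpha_n\xi_n}-1$. Here $a_n$ is a known function of $Z_n$, and $b_n$ is a known function of $(Z_n,w_n)$ with conditional mean zero. Since $\E_{n-1}\xi_n=0$ and $\E_{n-1}\xi_n^2\le h$,
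\begin{equation}\label{eq:ab}
|a_n|\le\frac{\alpha^2h}{2}\le\frac1{32B},\qquad \E_{n-1}|b_n|^2\le\alpha^2h\le\frac1{16B}.
\end{equation}

\textbf{Quantum Circuit} $-$ All indices now run over the chosen interval. For $U\in\bigoplus_n\cH_{n-1}$ and $F\in\cH_r$, define
\begin{equation}
\mathcal TU=\sum_kU_k(a_k+b_k),\qquad (\mathcal KU)_n=\sum_{k<n}U_k(a_k+b_k),\qquad \mathcal JF=(F,\dots,F).
\end{equation}
The operator $\mathcal J$ is known and has norm $\sqrt B$. We encode the other two by treating $a_k$ and $b_k$ separately.

The $b$-part of $\mathcal T$ is $\mathcal I$, with normalisation $1/(4\sqrt B)$ by Lemma~\ref{lem:ito}. The $b$-part of $\mathcal K$ is $\mathcal I$ followed by $F\mapsto(\E_{n-1}F)_n$, a known map of norm at most $\sqrt B$. For the $a$-parts, first multiply $U_k$ by $a_k$, with normalisation $1/(32B)$. Then apply the total-sum map, of norm at most $\sqrt B$, or the partial-sum map, of norm at most $B$. As $1/4+1/32<1/2$, the operator $\mathcal T$ has a $(1/(2\sqrt B),2)$-encoding and $\mathcal K$ has a $(1/2,2)$-encoding.

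The process $U_n=F\prod_{r<k<n}e^{i\alpha_k\xi_k}$ satisfies $U=\mathcal JF+\mathcal KU$ and $VF=F+\mathcal TU$. Consequently
\begin{equation}
VF=F+\sum_{j\ge0}\mathcal T\mathcal K^j\mathcal JF .
\end{equation}
The $j$th summand has a $(2^{-j-1},2j+2)$-encoding. Keeping the terms with $j<j_0$ gives a $(2,2j_0)$-encoding of an operator $\tilde V$ with $\|\tilde V-V\|\le2^{-j_0}$.

One round of oblivious amplitude amplification, Eq.~\eqref{eq:oaa}, turns the block $\tilde V/2$ into $\frac32\tilde V-\frac12\tilde V\tilde V^\dagger\tilde V$. Because $V$ is an isometry, this is $V+O(2^{-j_0})$. By unitarity, the amplitude outside the block is $O(2^{-j_0/2})$. We apply these circuits to the intervals in order, starting from $1\in\cH_0$. Their errors add, so $j_0=O(\log(\alpha/\eta))$ gives total error $\eta$.

\begin{lemma}[Phase State Preparation]\label{lem:phase}
For $0<\eta\le1/2$, the vector \eqref{eq:phase}, with all ancillas in a fixed state, can be prepared to within $\eta$ in norm using $O(\alpha^2\log(\alpha/\eta))$ queries.
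\end{lemma}

The construction leaves no undetermined global phase, and the numbers $\alpha_n$ enter only through known operations. It can therefore be controlled on a superposition of sequences $(\alpha_n)$, with the same error and query count.

\subsection{Sampling the Whole Path}

Let $\nu=1+\lceil\log_2N\rceil$, and consider the dyadic subintervals $I$ of $[2^{\nu-1}]$. Each $n$ lies in $\nu$ of them, and each $[n]$ is a disjoint union of at most $\nu$ of them. Put $M_I=\sum_{n\in I\cap[N]}\xi_n$.

Fix a normalised wave function $\psi$ on $\R$ whose Fourier transform is real, even, smooth and supported in $[-1,1]$. The density $|\psi|^2$ is even and has finite moments of all orders. For each $I$, prepare a pointer register in the state $\psi_\rho(q)=\rho^{-1/2}\psi(q/\rho)$. Its momentum $k_I$ satisfies $|k_I|\le1/\rho$.

Translating every pointer by the corresponding $M_I$ multiplies the momentum representation by
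\begin{equation}
\exp\Big(-i\sum_Ik_IM_I\Big)=\exp\Big(i\sum_n\alpha_n\xi_n\Big),\qquad \alpha_n=-\sum_{I\ni n}k_I,\qquad|\alpha_n|\le\nu/\rho .
\end{equation}
We apply Lemma~\ref{lem:phase} controlled on the momenta. In the position representation, the resulting state is within $\eta$ of the state with amplitudes
\begin{equation}
\sqrt{p(\omega)}\prod_I\psi_\rho\big(q_I-M_I(\omega)\big).
\end{equation}
Measuring this state gives $\omega\sim p$ and all the $M_I(\omega)$, with independent symmetric errors that are also independent of $\omega$. Adding at most $\nu$ outcomes gives $M_n+\zeta_n$, where $\|\zeta_n\|_4\le C\nu\rho$. We choose $\rho=\delta/(C\nu)$.

\begin{result}[Quantum Sampling of a Stochastic Integral]\label{res:sample}
Suppose that Assumption~\ref{ass:fwd} holds and $|z_n|\le1$. Let $0<\delta\le1$ and $0<\eta\le1/2$. A quantum algorithm with $O(\nu^4\delta^{-2}\log(\nu/(\delta\eta)))$ queries samples, to within total variation distance $\eta$, the pair
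\[
\big(\omega,\ (M_n(\omega)+\zeta_n)_{n=0}^N\big).
\]
Here $\zeta$ is independent of $\omega$ and has a known law that is invariant under $\zeta\mapsto-\zeta$. It satisfies $\zeta_0=0$ and $\|\zeta_n\|_4\le\delta$ for all $n$.
\end{result}

It is essential that the algorithm generates $\omega$ itself. For a prescribed $\omega$, even constant precision in $M_N$ amounts to estimating a mean of $N$ bits to error of order $N^{-1/2}$. That takes $\Omega(\sqrt N)$ quantum queries \cite{NW}.

\section{Estimating the Loss Function}\label{sec:ub}

We now treat a general nonlinearity by a multi-level estimator. The levels differ in the precision $\delta$ of Result~\ref{res:sample}. All of them use the same $N$ networks.

\textbf{Setting} $-$ Fix $\omega$. For a real sequence $m=(m_0,\dots,m_N)$, define
\begin{equation}\label{eq:A}
A_n(m)=-h\sum_{k=1}^nf_k\big(u_0+m_{k-1}+A_{k-1}(m)\big),
\end{equation}
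and put
\begin{equation}
r(m)=g(X_N)-u_0-m_N-A_N(m),\qquad\Phi(m)=r(m)^2 .
\end{equation}
Then $\cL=\E\Phi(M)$, $|A_n|\le1$ and $|r(m)|\le3+|m_N|$.

\textbf{Stability} $-$ For a perturbation $\zeta$, let $|\zeta|_*=|\zeta_N|+(h\sum_{k=1}^N\zeta_{k-1}^2)^{1/2}$. Write $A_n^\pm=A_n(m\pm\zeta)$ and $r^\pm=r(m\pm\zeta)$. The discrete Gr\"onwall inequality gives
\begin{equation}\label{eq:first}
\max_n|A^\pm_n-A_n|\le e|\zeta|_*,\qquad|r^\pm-r|\le C|\zeta|_* .
\end{equation}
We claim that the second difference $Q_n=(A_n^++A_n^-)/2-A_n$ satisfies $|Q_N|\le C|\zeta|_*^s$. For $s=1$ this follows from \eqref{eq:first}. For $s>1$, expand $f_n$ to first order around its unperturbed argument. The terms linear in $\pm\zeta_{n-1}$ cancel, leaving
\begin{equation}
|Q_n|\le(1+h)|Q_{n-1}|+Ch\big(|\zeta_{n-1}|^s+|\zeta|_*^s\big).
\end{equation}
Gr\"onwall's and Jensen's inequalities prove the claim. Since
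\[
\frac{(r^+)^2+(r^-)^2}2-r^2=-2rQ_N+\frac{(r^+-r)^2+(r^--r)^2}2,
\]
we obtain
\begin{equation}\label{eq:second}
\Big|\frac{\Phi(m+\zeta)+\Phi(m-\zeta)}2-\Phi(m)\Big|\le C(1+|m_N|)\,|\zeta|_*^s+C|\zeta|_*^2 .
\end{equation}

\textbf{Evaluating the Payoff} $-$ Given $\omega$ and $m$, we approximate $A_N(m)$ to root-mean-square error $O(\delta^2)$. Regard the right-hand side of \eqref{eq:A} as a map on sequences $(A_n)$. It is a $1/2$-contraction in the norm $\max_ne^{-2t_n}|A_n|$, because $h\sum_{k\le n}e^{2t_{k-1}}\le e^{2t_n}/2$.

To apply this map to a stored sequence, take $k$ uniform in $[N]$ and consider the random vector
\begin{equation}
\nu^{-1/2}f_k(u_0+m_{k-1}+A_{k-1})\,\big(\mathbf 1_{k\in I}\big)_I ,
\end{equation}
indexed by the dyadic intervals. It has at most $4N$ coordinates and Euclidean norm at most one, and it is computed with $O(1)$ queries. By Lemma~\ref{lem:multi}, we can estimate its mean to error $\delta^2\nu^{-3/2}$ in every coordinate with $\delta^{-2}\,\mathrm{polylog}(2N/\delta)$ queries. This gives all the partial sums in \eqref{eq:A} to error $\delta^2$.

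Start from the zero sequence and iterate $O(\log(2/\delta))$ times, with total failure probability at most $\delta^4$. Clip the final value to $[-1,1]$. Its root-mean-square error is $O(\delta^2)$. Substituting it for $A_N(m)$ gives a randomised evaluation $\hat\Phi_\delta(m)$ with
\begin{equation}\label{eq:eval}
\E\big[|\hat\Phi_\delta(m)-\Phi(m)|^2\,\big|\,\omega,m\big]^{1/2}\le C(1+|m_N|)\,\delta^2 .
\end{equation}

\textbf{Variance Bound} $-$ For $l=0,\dots,L$, let $\zeta^{(l)}$ be independent noise sequences with the law of Result~\ref{res:sample} at $\delta=2^{-l}$. Set
\begin{equation}
m^{(l)}=M+\sum_{j=l}^L\zeta^{(j)},\qquad\Phi_l=\hat\Phi_{2^{-l}},\qquad m^{(L+1)}=M,\qquad\Phi_{L+1}=\Phi .
\end{equation}
Define $D_0=\Phi_0(m^{(0)})$ and, for $1\le l\le L+1$,
\begin{equation}
D_l=\Phi_l(m^{(l)})-\tfrac12\Big[\Phi_{l-1}\big(m^{(l)}+\zeta^{(l-1)}\big)+\Phi_{l-1}\big(m^{(l)}-\zeta^{(l-1)}\big)\Big].
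\end{equation}
Given $\omega$, both sequences $m^{(l)}\pm\zeta^{(l-1)}$ have the law of $m^{(l-1)}$. The means therefore telescope:
\begin{equation}
\sum_{l=0}^{L+1}\E D_l=\cL .
\end{equation}
Assumption~\ref{ass:fwd} gives $\|\xi_n\|_4\le C\sqrt h$. By Burkholder's inequality $\|M_N\|_4\le C$, and hence $\|m_N^{(l)}\|_4\le C$. Moreover, $|\zeta^{(l-1)}|_*$ is independent of $m^{(l)}$ and has $L^4$ norm at most $C2^{-l}$. Equations \eqref{eq:second} and \eqref{eq:eval} now give
\begin{equation}\label{eq:var}
\|D_l\|_2\le C\,2^{-sl}\qquad(0\le l\le L+1).
\end{equation}

\textbf{Query Complexities} $-$ Let $L$ be the least nonnegative integer with $4^L\ge\min\{N,(C'/\epsilon)^{2/s}\}$, where $C'$ is a large constant. For $l\le L$, we sample $D_l$ by calling Result~\ref{res:sample} once at $\delta=2^{-l}$, drawing the other noise sequences from their known laws, and evaluating the payoffs. This takes $\tilde O(4^l)$ queries. If $4^L\ge N$, we sample $D_{L+1}$ with $\tilde O(4^L)$ queries by computing $M$ and $\Phi(M)$ directly. Otherwise we omit $D_{L+1}$, which by \eqref{eq:var} causes an error of at most $\epsilon/2$.

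To account for the error of the sampler, clip each $D_l$ to $[-H,H]$, where $H=C'(L+2)/\epsilon$, and take $\eta=H^{-4}$. Clipping changes the mean by at most $\E D_l^2/H$. The sampling error then changes the mean by at most $2H^{-3}$ and the second moment by at most $H^{-2}\le\epsilon^2$. For large $C'$, the total change of the means is at most $\epsilon/4$.

We defer all measurements and apply Lemma~\ref{lem:mean}(b) at each level, with error $\epsilon/(4(L+2))$ and failure probability $1/(3(L+2))$. Since $2^{sL}=O(1/\epsilon)$, the number of queries is
\begin{equation}
\sum_{l=0}^{L+1}\tilde O\Big(4^l\Big(1+\frac{2^{-sl}}\epsilon\Big)\Big)=\tilde O\Big(\frac{2^{(2-s)L}}\epsilon\Big).
\end{equation}
Inserting the value of $L$ completes the analysis.

\begin{result}[Quantum Estimation of the Loss Function]\label{res:ub}
Under Assumptions~\ref{ass:fwd} and \ref{ass:data}, both $\cL$ and $\E Y_N$ can be estimated to error $\epsilon$ with
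\[
\tilde O\big(\min\{N^{1-s/2}/\epsilon,\ \epsilon^{-2/s}\}\big)
\]
quantum queries, in every dimension $d$.
\end{result}

\section{Lower Bounds}\label{sec:lb}

In this section we show that Result~\ref{res:ub} and plain classical Monte Carlo are both nearly optimal. We first record two elementary bounds. Let $X_0$ be a uniform label $a\in[J]$, and take $d=1$, $\mu=\sigma=u_0=0$, $z_n(a)=b_a\in\{0,1\}$ and $f=-z$ for $|z|\le1$. Then $\E Y_N$ is the mean of the bits $b_a$. For $J=\lfloor1/(3\epsilon)\rfloor$, an estimate determines their parity, so Lemma~\ref{lem:parity} gives $\Omega(1/\epsilon)$ quantum queries. For large $J$, the standard bound for estimating the bias of a coin gives $\Omega(\epsilon^{-2})$ classical queries.

\subsection{A Family of Hard Instances}

\textbf{Setting} $-$ Put $\Lambda=\lceil C_0\log(N/\epsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $K\ge1$ be an integer and $R\ge2$ an even integer such that
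\begin{equation}\label{eq:KR}
K\le N/\Lambda^2,\qquad R^2\le K\Lambda .
\end{equation}
The input of the \emph{tree problem} consists of $J$ binary trees of depth $K$. In tree $a$, each internal node $v\in\{\pm1\}^{<K}$ holds a bit $\beta(a,v)$, and each leaf $\ell\in\{\pm1\}^K$ holds a residue $G(a,\ell)$ modulo $R$. We are promised that there are bits $b_a$ with
\begin{equation}\label{eq:promise}
G(a,\ell)\equiv\frac R2\,b_a+\sum_{j=1}^K\beta(a,\ell_{<j})\,\ell_j\pmod R\qquad\text{for all }a,\ell,
\end{equation}
where $\ell_{<j}=(\ell_1,\dots,\ell_{j-1})$. The task is to estimate $\bar b=J^{-1}\sum_a(-1)^{b_a}$ by querying $\beta$ and $G$.

We embed this problem in the scheme, using the parameters
\begin{equation}
\kappa=(K\Lambda)^{-1/2},\qquad\theta=\frac{2\pi}{\kappa R}\ge1,\qquad\tau=\tfrac12\theta^{-s}.
\end{equation}
The state is $x=(x_1,\dots,x_K,a)$. Initially all $x_j$ vanish and $a$ is uniform in $[J]$. We take $\mu=0$ and $u_0=0$, and write $\ell_j=\mathrm{sgn}(x_j)$, with $\mathrm{sgn}(0)=1$. The data vanish at points whose last coordinate is not a label.

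The first steps form $K$ stages of $\lfloor N/(2K)\rfloor\ge N/(4K)$ steps each. In stage $j$ we set
\begin{equation}
\sigma=\kappa^{-1}(1-|x_j|)_+\,e_je_1^\top,\qquad z_n=\beta(a,\ell_{<j})(1-|x_j|)_+\,e_1,\qquad f=0,
\end{equation}
where $e_j$ is the $j$th unit vector. The purpose of this stage is to drive $x_j$ close to $\pm1$. In the remaining steps, of which there are at least $N/2$, we set
\begin{equation}
\sigma=0,\qquad z_n=0,\qquad f=-\tau\cos\big(\theta(u-\kappa G(a,\ell))\big).
\end{equation}
Assumption~\ref{ass:data} holds, since $\tau\theta\le1/2$ and $\tau\theta\min\{2,\theta y\}\le y^{s-1}$ for $y>0$. The forward process does not depend on the input. A query to the data is simulated by one classical query, or two quantum queries, to $(\beta,G)$.

\textbf{Convergence to a Leaf} $-$ Only the first coordinate $w_{n,1}$ of the noise is used. Let $\mathcal E$ be the event that $|w_{n,1}|\le\sqrt\Lambda$ for all $n$. Its complement has probability at most $2Ne^{-\Lambda/4}$. Conditioned on $\mathcal E$, the $w_{n,1}$ remain independent and symmetric, with variance at least $1/2$.

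A step in stage $j$ maps $x_j$ to $x_j'=x_j+\lambda(1-|x_j|)_+w_{n,1}$, where $\lambda=\sqrt{K\Lambda/N}\le\Lambda^{-1/2}$. On $\mathcal E$, the coordinate stays in $[-1,1]$, and
\begin{equation}
0\le1-|x_j'|\le(1-|x_j|)\big(1-\lambda\,\mathrm{sgn}(x_j)w_{n,1}\big).
\end{equation}
For $|y|\le1$ we have $(\sqrt{1+y}+\sqrt{1-y})/2\le1-y^2/8$. Each step therefore multiplies the conditional mean of $\sqrt{1-|x_j|}$ by at most $1-\lambda^2/16$. At the end of the stage,
\begin{equation}\label{eq:conv}
\E\big[\,|x_j-\ell_j|\ \big|\ \mathcal E\big]\le\E\Big[\sqrt{1-|x_j|}\ \Big|\ \mathcal E\Big]\le e^{-\Lambda/64}.
\end{equation}

\textbf{Reading the Hidden Bit} $-$ After the $K$ stages, $Y=\kappa\sum_j\beta(a,\ell_{<j})x_j$. This is a martingale value, so its mean is zero. Consider the phase $\varphi=\theta(Y-\kappa G(a,\ell))$. By \eqref{eq:promise}, it lies within $\pi\sum_j|x_j-\ell_j|$ of $\pi b_a$ modulo $2\pi$.

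Each remaining step adds $h\tau\cos\varphi$ to $Y$ and $h\tau\theta\cos\varphi$ to $\varphi$. Let $\Delta(\varphi)$ be the total change of $Y$ in these steps, as a function of the initial phase. This function is $2\pi$-periodic, bounded by $1/2$, and Lipschitz with constant $\tau e^{1/2}\le1$. The symmetry $\varphi\mapsto\pi-\varphi$ gives $\Delta(\pi)=-\Delta(0)$. Starting from $0$, the phase stays in $[0,1/2]$, so
\begin{equation}
\Delta_0:=\Delta(0)\ge\tfrac12\tau\cos(1/2)\ge\theta^{-s}/5 .
\end{equation}
Together with \eqref{eq:conv}, this yields
\begin{equation}
|\E Y_N-\Delta_0\bar b|\le\pi Ke^{-\Lambda/64}+2Ne^{-\Lambda/4}\le\epsilon .
\end{equation}
The number $\Delta_0$ does not depend on the input, and we arrive at the following reduction.

\begin{lemma}[Embedding of the Tree Problem]\label{lem:embed}
Assume \eqref{eq:KR}. A classical or quantum algorithm that estimates $\E Y_N$ to error $\epsilon$ in dimension $K+1$ with $T$ queries gives an algorithm of the same kind that estimates $\bar b$ to error $2\epsilon/\Delta_0$, with probability $0.99$, using $O(T)$ queries. Here $\theta^{-s}/5\le\Delta_0\le1/2$.
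\end{lemma}

\subsection{Quantum Algorithms}

Take $R=2$ and $G\equiv0$, and let $\beta(a,\ell_{<j})=\beta_{a,j}$ depend only on the tree and the depth. Then \eqref{eq:promise} holds with $b_a=\beta_{a,1}\oplus\dots\oplus\beta_{a,K}$. Choose
\begin{equation}
K=\Big\lfloor\min\big\{N/\Lambda^2,\ (150\epsilon)^{-2/s}/\Lambda\big\}\Big\rfloor .
\end{equation}
If $K\ge1$, then $\Delta_0\ge(K\Lambda)^{-s/2}/50\ge3\epsilon$, and we put $J=\lfloor\Delta_0/(3\epsilon)\rfloor$. The possible values of $\bar b$ are $2/J$ apart, so Lemma~\ref{lem:embed} determines $\bar b$ exactly. It thereby determines the parity of all $JK$ bits $\beta_{a,j}$. Lemma~\ref{lem:parity} gives
\begin{equation}
T=\Omega(JK)=\Omega\Big(\frac{K^{1-s/2}}{\Lambda^{s/2}\epsilon}\Big)=\Omega\Big(\frac{\min\{N,\epsilon^{-2/s}\}^{1-s/2}}{\Lambda^{3/2}\,\epsilon}\Big).
\end{equation}
If $K=0$, then $\min\{N,\epsilon^{-2/s}\}=O(\Lambda^2)$, and the final bound follows from the elementary bound $\Omega(1/\epsilon)$. In both cases only the networks depend on the input.

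\begin{result}[Quantum Lower Bound]\label{res:qlb}
For each $s\in[1,2]$, estimating $\cL$ or $\E Y_N$ to error $\epsilon$ on all instances satisfying Assumptions~\ref{ass:fwd} and \ref{ass:data} requires
\[
\Omega\Big(\frac{\min\{N^{1-s/2}/\epsilon,\ \epsilon^{-2/s}\}}{\log^{3/2}(N/\epsilon)}\Big)
\]
quantum queries to the networks, even if $f$ and $g$ are known. If $f$ is restricted to be independent of $u$, then $\Omega(1/\epsilon)$ queries are still required.
\end{result}

\subsection{Classical Algorithms}

We now choose a large modulus. The signal $\Delta_0$ is then only polylogarithmically small, yet learning one bit $b_a$ classically still takes $\Omega(K)$ queries.

Assume $N\ge4\Lambda^4$, and let $R$ be the largest even integer with $R^2\Lambda^4\le N$. Put $K=R^2\Lambda^2$. Then \eqref{eq:KR} holds, and
\begin{equation}\label{eq:cpar}
K\ge\frac N{4\Lambda^2},\qquad\theta=2\pi\Lambda^{3/2},\qquad\Delta_0\ge c\Lambda^{-3}.
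\end{equation}
Choose all bits $\beta(a,v)$ independently and uniformly, and define $G$ by \eqref{eq:promise}.

\textbf{Mixing} $-$ Let $B=R^2\Lambda$ and $\eta=e^{-\Lambda}$. Consider a sum modulo $R$ of at least $B/2$ independent uniform bits with fixed signs. Its nontrivial Fourier coefficients have modulus at most
\[
\cos(\pi/R)^{B/2}\le e^{-\pi^2\Lambda/4}\le e^{-2\Lambda}.
\]
The probability of each residue thus lies between $(1-Re^{-2\Lambda})/R$ and $(1+Re^{-2\Lambda})/R$. As $3R\le e^\Lambda$, any two of these probabilities differ by a factor of at most $e^\eta$.

\textbf{A Single Tree} $-$ Fix $t<K/4$ entries of one tree, which we call queried, and prescribe their values. We show that the probability of these values is almost the same for $b_a=0$ and $b_a=1$.

Call a node a \emph{junction} if its depth is a multiple of $B$. Its \emph{successors} are its descendants $B$ levels below. There are $K/B=\Lambda$ segments between the root and a leaf. Working upwards, we call a junction \emph{exposed} in any of the following cases:
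\begin{enumerate}
\item It is a queried leaf.
\item It has at least two exposed successors.
\item It has exactly one exposed successor, and at least $B/2$ of the $B$ bits on the path to that successor are queried.
\end{enumerate}
Every exposed junction has a queried leaf in its subtree.

The root is not exposed. Otherwise, descend from it by always choosing an exposed successor with the fewest queried leaves. Each occurrence of case 2 at least halves the number of queried leaves, so that case occurs at most $\log_2t\le\Lambda/2$ times. Case 3 then occurs at least $\Lambda/2$ times, on disjoint segments. This forces $t\ge\Lambda B/4=K/4$, a contradiction.

For a junction $v$, let $p_v(y)$ be the probability of the prescribed values in its subtree, when the running sum in \eqref{eq:promise} on arrival at $v$ is $y\in\mathbb Z_R$. Let $n_v$ be the number of queried leaves in that subtree. We claim that, if $v$ is not exposed,
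\begin{equation}\label{eq:osc}
\max_yp_v(y)\le e^{\eta n_v}\min_yp_v(y).
\end{equation}
For an unqueried leaf, $p_v\equiv1$. For an internal junction,
\begin{equation}
p_v(y)=\pi_v\,\E\prod_{v'}p_{v'}(y+S_{v'}).
\end{equation}
Here $v'$ ranges over the successors, and $S_{v'}$ is the signed sum of the bits on the path from $v$ to $v'$. The factor $\pi_v$ is the probability of the prescribed bits in the top $B$ levels of the subtree. The expectation is over the other bits in these levels.

By induction, the factor of each unexposed successor lies between its minimum and $e^{\eta n_{v'}}$ times its minimum. If no successor is exposed, this proves \eqref{eq:osc}. Otherwise there is exactly one exposed successor $v^*$, and $S_{v^*}$ contains more than $B/2$ unqueried bits. After the other factors have been bounded by constants, only $\E p_{v^*}(y+S_{v^*})$ remains. By the mixing estimate, it varies with $y$ by a factor of at most $e^\eta\le e^{\eta n_{v^*}}$. This proves \eqref{eq:osc}.

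Applying \eqref{eq:osc} at the root, with $y=0$ and $y=R/2$, gives the following.

\begin{lemma}[Few Queries Hide the Bit]\label{lem:tree}
The probabilities of any prescribed values of $t<K/4$ entries of tree $a$, under $b_a=0$ and under $b_a=1$, differ by a factor of at most $e^{\eta t}$.
\end{lemma}

The bound holds for each set of entries and values separately. It therefore applies to every transcript of an adaptive classical algorithm.

\textbf{Many Trees} $-$ Put $\gamma=8\epsilon/\Delta_0$. If $\epsilon\le c/\log^3(2N)$ with $c$ small enough, then \eqref{eq:cpar} gives $\epsilon\le\gamma\le1/4$. Let $J=\lceil400/\gamma^2\rceil$. Under the hypothesis $P_\pm$, draw the signs $(-1)^{b_a}$ independently with mean $\pm\gamma$. By Chebyshev's inequality, $\bar b$ is within $\gamma/2$ of $\pm\gamma$ with probability at least $0.99$. The algorithm of Lemma~\ref{lem:embed} has error $\gamma/4$, so it identifies the hypothesis with probability at least $0.98$. Fix its random seed so that this success probability is retained on average over the two hypotheses.

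Suppose that it makes $T\le c_1K/\gamma^2$ queries, for a small constant $c_1$. Then $\eta T\le e^{-\Lambda}N/\epsilon^2\le\gamma^2$. Just before the $(K/4)$th query to a tree $a$, we append $b_a$ to the transcript. At most $4T/K$ bits are revealed in this way.

The probability of a transcript factorises over the trees. A tree whose bit is revealed contributes
\[
(-1)^{b_a}\log\frac{1+\gamma}{1-\gamma}
\]
to the log-likelihood ratio of $P_+$ and $P_-$. By Lemma~\ref{lem:tree}, all other trees together contribute at most $\eta T\le\gamma^2$. The same lemma shows that, just before a bit is revealed, its posterior odds are within a factor $e^{\gamma^2}$ of its prior odds. The conditional mean of $(-1)^{b_a}$ is then $O(\gamma)$, so each revealed bit contributes $O(\gamma^2)$ in expectation.

The relative entropy between the two transcript distributions is consequently at most
\begin{equation}
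C\gamma^2T/K+\gamma^2\le Cc_1+1/16 .
\end{equation}
For small $c_1$, Pinsker's inequality puts their total variation distance below $1/2$. This contradicts the success probability $0.98$. Hence $T=\Omega(K/\gamma^2)=\Omega(N/(\epsilon^2\Lambda^8))$. If $N<4\Lambda^4$, the last bound follows from the elementary bound $\Omega(\epsilon^{-2})$.

\begin{result}[Classical Lower Bound]\label{res:clb}
There is an absolute constant $c>0$ with the following property. For $s\in[1,2]$ and $\epsilon\le c/\log^3(2N)$, every randomised classical algorithm that estimates $\cL$ or $\E Y_N$ to error $\epsilon$ on all instances satisfying Assumptions~\ref{ass:fwd} and \ref{ass:data} makes
\[
\Omega\Big(\frac N{\epsilon^2\log^8(N/\epsilon)}\Big)
\]
queries to the networks and the nonlinearity in total, in the worst case.
\end{result}

Plain Monte Carlo uses $O(N/\epsilon^2)$ queries, since $\|M_N\|_4\le C$. This completes Table~\ref{tab:main}.

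\section{Discussion}\label{sec:disc}

The factor $N$ in the bounds of \cite{MRCR} is the cost of following one path through all the networks. In our model, a classical algorithm essentially has to pay it for each sample. A quantum algorithm can instead obtain a path to precision $\delta$ with $\tilde O(\delta^{-2})$ queries. The remaining cost is set by the smoothness of the nonlinearity in the solution value.

For $s=2$ and $N=\lceil\epsilon^{-2}\rceil$, the quantum and classical complexities are $\tilde\Theta(\epsilon^{-1})$ and $\tilde\Theta(\epsilon^{-4})$. For $s=2$ and $\epsilon=c/\log^3(2N)$, a polylogarithmic number of quantum queries suffices, while $N/\mathrm{polylog}(N)$ classical queries are necessary. For a merely Lipschitz nonlinearity, the bound $\tilde O(N/\epsilon)$ improves to $\tilde O(\min\{\sqrt N/\epsilon,\epsilon^{-2}\})$ and no further.

Two questions are not settled here. Our hard instances have dimension up to order $N$, a large volatility, and networks that change abruptly in time. For $s<2$, fixed Lipschitz constants or a Brownian forward process may allow fewer queries. In addition, our circuits store all $N$ noise increments, and each NN query may require $N$ steps of the forward process. Turning the query savings into savings in running time would require cheaper implementations of these operations.

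\appendix

\section{Quantum Computational Model}\label{app:model}

The networks are accessed through the unitary
\begin{equation}
|n,x\rangle|y\rangle\mapsto|n,x\rangle|y\oplus z_n(x)\rangle,
\end{equation}
and $f$ and $g$ are accessed in the same way. One query applies one of these unitaries, or the identity, as selected by a control register. The numbers $N,d,s,\epsilon,u_0$ are given. An operation is \emph{known} if it does not depend on the networks, $f$ or $g$. Known unitaries are not counted.

As in \cite{MRCR}, registers holding real numbers are taken precise enough for rounding errors to be negligible. This includes our pointer registers, whose truncation and discretisation do not affect the number of queries. The lower bounds hold for arbitrarily high precision.

\begin{definition}[Encoding of an Operator]
Let $T$ act between two known spaces, each identified with a fixed subspace of the registers. Let $\Pi$ and $\Pi'$ project onto these subspaces. A $(\lambda,q)$-encoding of $T$ is a unitary circuit $\mathcal U$ with at most $q$ queries such that $\Pi'\mathcal U\Pi=T/\lambda$. A vector is treated as an operator with domain $\mathbb C$.
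\end{definition}

We use the following standard rules \cite{BCCKS,GSLW}.
\begin{enumerate}
\item A known operator of norm at most $\lambda$ has a $(\lambda,0)$-encoding, by unitary dilation. Any normalisation can be increased at no cost.
\item Multiplication by a function that is bounded by $\lambda$ and computed with $q$ queries has a $(\lambda,2q)$-encoding.
\item Given $(\lambda_i,q_i)$-encodings of operators $T_i$, their product has a $(\prod_i\lambda_i,\sum_iq_i)$-encoding.
\item Their sum has a $(\sum_i\lambda_i,\max_iq_i)$-encoding. The circuits are controlled on an index register with amplitudes proportional to $\sqrt{\lambda_i}$, and they share their oracle calls.
\end{enumerate}
Finally, for a block $S=\Pi'\mathcal U\Pi$, expanding the reflections gives
\begin{equation}\label{eq:oaa}
-\Pi'\mathcal U(2\Pi-1)\mathcal U^\dagger(2\Pi'-1)\mathcal U\Pi=3S-4SS^\dagger S .
\end{equation}
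This is oblivious amplitude amplification \cite{BCCKS,CW}. It triples the number of queries.

\section{Quantum Methods}\label{app:methods}

\begin{lemma}[Mean Estimation \cite{BHMT,Mon}]\label{lem:mean}
Suppose that a unitary circuit followed by a measurement produces a real random variable $V$, and let $0<\gamma\le1/3$. Then $\E V$ can be estimated to error $\epsilon$, with probability at least $1-\gamma$, using the circuit and its inverse
\begin{enumerate}
\item[(a)] $O(\epsilon^{-1}\log(1/\gamma))$ times if $V\in\{0,1\}$;
\item[(b)] $O\big((1+\lambda/\epsilon)\log^2(2+\lambda/\epsilon)\log(1/\gamma)\big)$ times if the variance of $V$ is at most a known number $\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bounded Multivariate Mean Estimation \cite{CHJ}]\label{lem:multi}
Let $V$ be an $\R^D$-valued random variable with $|V|\le1$ on a known finite probability space. Suppose that an oracle writes the value of $V$ into a register, and let $0<\delta\le1$ and $0<\gamma\le1/3$. With probability at least $1-\gamma$, all coordinates of $\E V$ can be estimated to error $\delta$ using $\delta^{-1}\,\mathrm{polylog}(D/(\delta\gamma))$ calls to the oracle.
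\end{lemma}

\begin{lemma}[Parity \cite{BBCMW,FGGS}]\label{lem:parity}
A quantum algorithm that computes the parity of $n$ bits with probability at least $2/3$ on every input makes at least $n/2$ queries.
\end{lemma}

\end{document}
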